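# Learning the Signed Distance Function of a Finite Dataset from Polynomially Many Negatives: Optimal Distortion in ℓ₂ and ℓ∞

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-class classifier can be trained by separating the data from synthetic negatives with a 1-Lipschitz function. Existing results identify this function with the Signed Distance Function (SDF) when the negatives fill the complement of the data. A direct discretization of that condition is exponential in the dimension $d$.

We show that polynomially many negatives suffice for every set of $n$ points, if the distance is required up to a factor $K$ on a bounded region and negatives may lie outside that region. The guarantee holds at every point of the region, for every 1-Lipschitz minimizer of the empirical Hinge Kantorovich–Rubinstein risk. Outside the Euclidean case, our counts also depend logarithmically on the spread of the data.

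In $\ell_2$, $O(nd\log n)$ random negatives give $K=O(\sqrt{d\log n})$, and some datasets need $\Omega(nd)$ for any finite $K$. When $n$ and the log-spread are polynomial in $d$, the best $K$ attainable with polynomially many negatives is $\Theta(\sqrt{d/\log d})$ in $\ell_2$, is $\Theta(\log\log d)$ in $\ell_\infty$ for worst-case data, and is at most $4d$ in every norm. The lower bounds cover every loss that depends only on the values at the training points.

## 1 Introduction

One class classification (OCC) asks for a normality score built from normal examples alone. Two difficulties follow: there are **no negatives to train on**, and there is **no control of the score away from the data**. The OCSDF method of Béthune et al. (2023) addresses both. It generates negatives and fits a 1-Lipschitz network with the Hinge Kantorovich–Rubinstein (HKR) loss, aiming at the SDF of the support.

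Its analysis assumes a *complementary distribution* that charges every region away from the data. No finite sample does this, and a trained model may accept an anomaly that lies between the negatives. We ask how many negatives rule this out, and where they should go.

Fix a norm on $\mathbb R^d$, with $d\ge2$, and a set $X$ of $n\ge2$ points. The SDF of $X$ is $-\rho$, where $\rho(z)=\min_{x\in X}\|z-x\|$. Fix $D\ge\operatorname{diam}X$ and let $\Omega=\{z:\rho(z)\le D\}$. Let $r_{\min}$ be the least distance between two data points, and call $\Phi=D/r_{\min}$ the *spread*. A score $f$ has *distortion at most $K$* if, for some constant $c$,

$$c-\rho(z)\ \le\ f(z)\ \le\ c-\frac{\rho(z)}K\qquad\text{for every }z\in\Omega. \tag{1}$$

Such a score has no spurious global maximum in $\Omega$, and it decreases at least linearly away from the data.

We make three contributions. **(1)** We reduce (1), for all HKR minimizers at once, to a problem of covering by empty balls. The same covering is necessary for any loss based on sample values. **(2)** We construct coverings of polynomial size in every norm. The Euclidean construction rests on an exact integral formula for random empty balls. **(3)** We prove that the distortions obtained with polynomial budgets in $\ell_2$ and $\ell_\infty$ are optimal up to constants. In the table, $N$ is the number of negatives.

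| Norm | Negatives | Distortion | Lower bound |
|---|---|---|---|
| $\ell_2$ | $O(nd\log n)$ | $2\sqrt{d\log 2n}$ | $N\ge n(d+1)/2$ for some $X$ |
| $\ell_2$ | $(nd)^{O(1)}$ | $\max\{2,\sqrt{d/\log 2nd}\}$ | $K\ge\sqrt{d/(2\log N)}$ for every $X$ |
| $\ell_\infty$ | $O(dn^8\log2\Phi)$ | $O(\log\log d)$ | $K=\Omega(\log\log d)$ for some $X$ with $n\le d^3$, if $N=d^{O(1)}$ |
| any | $O(nd^2\log^2(d\Phi))$ | $4d$ | |

The position of the negatives matters. In $\ell_2$, negatives confined to $[0,1]^d$, as in OCSDF for images, must be exponentially numerous once one data point stays a constant distance from the faces.

## 2 Related Work

**SDF learning with 1-Lipschitz networks.** The HKR loss is due to Serrurier et al. (2021). Béthune et al. (2023) and Coiffier and Béthune (2024) relate its population minimizer to the SDF, the latter under a hard hinge constraint. Both need negatives everywhere outside a margin, and neither bounds their number. Constrained networks can approximate every 1-Lipschitz function (Anil et al., 2019; Murari et al., 2026), so we state our results for the whole class.

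**Negative sampling.** Negatives have been drawn uniformly (Sipple, 2020) or adversarially near the data (Goyal et al., 2020). Ji and Dasgupta (2004) cover the anomalous region with random empty balls and assess coverage by volume. We require every point to be covered, at a depth proportional to its distance from the data.

**Empty balls.** Maximal empty balls are classical in surface reconstruction (Amenta et al., 2001), and Ma et al. (2012) compute them along given normals. Sellán et al. (2023) exploit the empty ball certified by each SDF value. Solid angles of Voronoi facets serve as weights in crystallography (O'Keeffe, 1979).

Empty balls also arise when a hidden set is explored by nearest-neighbor queries (Har-Peled et al., 2014; Prabhu and Woodruff, 2024). Black and So (2026) show that this takes exponentially many queries when they are confined to a ball. Proposition 3 reflects a similar obstruction.

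**Nearest neighbors in $\ell_\infty$.** The factor $\log\log d$ comes from the search structure of Indyk (2001), whose argument on doubly exponential tails we adapt. His cells are not balls of the norm, whereas a negative certifies only a ball. Our construction handles this by using one side of each coordinate at most once. Our matching lower bound adapts the hard distribution of Andoni et al. (2008).

## 3 Method

All proofs are in Appendix A. Lipschitz constants refer to the chosen norm, and logarithms are natural unless a base is shown.

### 3.1 SDF learning formulated as a covering problem

The open ball with center $a$ and radius $\rho(a)$ contains no data. The *depth* of $z$ in this ball is

$$\Delta_a(z)=\rho(a)-\|z-a\|.$$

**Definition 1 (Complementary set).** A finite set $A\subset\mathbb R^d$ is *$K$-complementary* if every $z\in\Omega\setminus X$ has $\Delta_a(z)\ge\rho(z)/K$ for some $a\in A$. It has *load* at most $T$ if its points can be assigned to nearest data points so that each data point receives at most $T$.

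We turn such a set into a list of negatives by *balancing* it:

1. Bring the count of each $x\in X$ to exactly $T$ with copies of a point at distance $r_{\min}/2$ from $x$.
2. Add the midpoints of the edges of a minimum spanning tree of $X$.

The resulting list $\bar A$ has length $N=nT+n-1$. With $\mathcal L(t)=\lambda\max(0,m-t)-t$, the empirical HKR risk is

$$\mathcal E(f)=\frac1n\sum_{x\in X}\mathcal L(f(x))+\frac1N\sum_{a\in\bar A}\mathcal L(-f(a)).$$

**Theorem 1 (SDF learning from finitely many negatives).** *Let $\bar A$ be obtained by balancing a $K$-complementary set, and let $\lambda,m\ge0$. Then $m-\rho$ minimizes $\mathcal E$ over the 1-Lipschitz functions. If $f$ is 1-Lipschitz and $\mathcal E(f)\le\min\mathcal E+\zeta$, then, with $c=\min_Xf$,*

$$c-\rho(z)\le f(z)\le c-\frac{\rho(z)}K+nN\zeta\qquad\text{for every }z\in\Omega.$$

*In particular, every minimizer has distortion at most $K$.*

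A different loss on the sample values cannot avoid Definition 1.

**Proposition 1 (Necessity).** *Let $A$ be finite. Consider an objective that depends only on the values of $f$ on $X\cup A$ and attains its minimum over the 1-Lipschitz functions. If every minimizer has distortion at most $K$, then $A$ is $K$-complementary.*

### 3.2 Finding the complementary set by targeting the medial axis

In this subsection the norm is Euclidean. We leave a data point in a random direction and stop when another data point becomes equally close, or after travelling a distance $R$.

> **Algorithm 1: Medial negative sampling**
>
> **Input:** data $X$, radius $R$, load $T$.
>
> For each $x\in X$, repeat $T$ times, independently:
>
> 1. Draw $u$ uniformly on the unit sphere.
> 2. Compute $\displaystyle\tau(x,u)=\min_{y\in X:\ \langle u,y-x\rangle>0}\frac{\|y-x\|^2}{2\langle u,y-x\rangle}$, with $\min\emptyset=\infty$.
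> 3. Output $a(x,u)=x+\min\{\tau(x,u),R\}\,u$.

Each negative costs $O(nd)$ operations. The point $x$ is a nearest data point to $a(x,u)$, so the load is at most $T$. The law of the depth can be computed exactly.

**Theorem 2 (Depth formula).** *Let $z\notin X$ and $0\le\delta<\rho(z)$. For a unit vector $v$, let $s(v)=\sup\{s\ge0:\rho(z+sv)>s+\delta\}$. For uniform unit vectors $u$ and $v$,*

$$\sum_{x\in X}\mathbb P_u\big[\Delta_{a(x,u)}(z)>\delta\big]
=\mathbb E_v\left[\Big(\frac{s(v)}{s(v)+\delta}\Big)^{d-1};\ s(v)+\delta<R\right]. \tag{2}$$

**Remark 1.** At $\delta=0$, formula (2) reduces to the elementary fact that a Voronoi facet subtends equal solid angles at its two sites. For $z$ in the convex hull of $X$, the right side then tends to $1$ as $R\to\infty$. A ball grown from a random data point thus covers $z$ with limiting probability $1/n$, in every dimension. Learning needs $\delta>0$, where the facets become pieces of hyperboloids.

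**Theorem 3 (Euclidean norm).** *Let $K>1$, $0<\beta<1$, $R=KD$ and*

$$q=\frac12\exp\left(-\frac{2d+2K\sqrt{2d\log 2n}}{K^2-1}\right).$$

*There is an absolute constant $C$ such that, if*

$$T\ge Cq^{-1}\big(d\log(n/q)+\log(1/\beta)\big),$$

*then Algorithm 1 outputs a $K$-complementary set with probability at least $1-\beta$.*

The choice $K=2\sqrt{d\log2n}$ gives $q\ge e^{-2}/2$. The choice $K=\max\{2,\sqrt{d/\log2nd}\}$ gives $q\ge(2nd)^{-7}/2$. With Theorem 1, these yield the first two rows of the table. Neither count depends on $D$ or on the arrangement of the data.

### 3.3 Finding the complementary set in other norms

In $\ell_\infty$, a polynomial budget gives a far smaller distortion.

**Theorem 4 (Maximum norm).** *Let $b\ge2$ be an integer, and let $L$ be the least positive integer with $b^L\ge\log_2d$. In $\ell_\infty$, every $X$ has a $16L$-complementary set of size at most*

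$$30\,d\,n^{b+5}\,\lceil\log_24\Phi\rceil.$$

The construction is explicit and deterministic. The load is at most the size, so $b=2$ gives the third row of the table.

Polynomial size does not depend on the special geometry of either norm.

**Theorem 5 (Arbitrary norm).** *In every norm, every $X$ has a $4d$-complementary set of load $O(d^2\log^2(d\Phi))$, with an absolute implied constant.*

## 4 Properties

### 4.1 Certificates against all distant anomalies

For a 1-Lipschitz score, the certified AUROC at attack radius $\epsilon$ is $\mathbb P[f(x')-f(z)>2\epsilon]$, where $x'$ is normal and $z$ is an independent anomaly. It is usually estimated from test anomalies. Theorem 1 bounds it without any.

**Proposition 2.** *Let $f$ be as in Theorem 1, and suppose that $\mathbb P[\rho(x')\le h]\ge1-\alpha$. Then the certified AUROC is at least $1-\alpha$ against every anomaly distribution concentrated on*

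$$\{z\in\Omega:\rho(z)>K(h+2\epsilon+nN\zeta)\}.$$

The anomaly distribution may be chosen after seeing the trained model.

A $K$-complementary set $A$ also audits models trained by other methods. Every 1-Lipschitz $f$ satisfies $f(z)\le f(a)+\rho(a)-\Delta_a(z)$. Hence $|A|$ forward passes certify that

$$f(z)\le\max_{a\in A}\big(f(a)+\rho(a)\big)-\rho(z)/K\qquad\text{on }\Omega\setminus X.$$

### 4.2 Optimality

By Proposition 1, the following bounds apply however the negatives are chosen.

**Theorem 6 (Lower bounds).**

*(a) In $\ell_2$, every $K$-complementary set of every $X$ has at least $e^{d/(2K^2)}$ points. If $X$ lies on a line, it has at least $\frac n2\max\{d+1,e^{d/(2K^2)}\}$ points.*

*(b) Fix an integer $b\ge2$, and put $L'=\lfloor\log(\frac12\log_2d)/\log(2b)\rfloor$. For all large $d$, there is a set $X\subset\{0,\dots,L'\}^d$ with $n\le d^3$ whose $K$-complementary sets in $\ell_\infty$ have at least $d^b/2$ points whenever $K<L'$.*

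### 4.3 Negatives inside the input box

**Proposition 3.** *Use the Euclidean norm, and let $0<\gamma\le1/2$. Suppose that $X\cup A\subset[0,1]^d$, that some $x\in X$ lies in $[\gamma,1-\gamma]^d$, and that $|X|+|A|<e^{\gamma^2d/32}$. Then there is $z\in[0,1]^d$ with $\rho(z)\ge\gamma\sqrt{d/2}$ and the following property. Every 1-Lipschitz $f$ agrees on $X\cup A$ with a 1-Lipschitz $\bar f$ such that*

$$\bar f(z)\ge\bar f(x)+\gamma^2\sqrt d/4.$$

Some minimizer therefore ranks a distant anomaly above a training point. Even to control the score only inside the box, a polynomial sample must contain negatives outside it.

### 4.4 Limitations

Our results describe what the training objective forces. We do not bound the network size or the optimization time needed to reach a small $\zeta$. The lower bounds leave room for an architecture or a gradient penalty to select a better minimizer. The target is the SDF of the training set, and the underlying distribution enters only through $h$ and $\alpha$ in Proposition 2. We report no experiments.

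## 5 Conclusion and future work

Polynomially many negatives can force every HKR minimizer to approximate the SDF of a finite dataset throughout a bounded region. The unavoidable distortion depends strongly on the norm. For data of polynomial size and log-spread, its order is $\sqrt{d/\log d}$ in $\ell_2$ and, in the worst case, $\log\log d$ in $\ell_\infty$.

We leave open the optimal distortion for the other $\ell_p$ norms, and whether every norm admits distortion close to $\sqrt d$.

## A Proofs and comments

We use one standard estimate twice. If $v$ is uniform on the Euclidean unit sphere and $w$ is a unit vector, then

$$\mathbb E\,e^{\theta\langle v,w\rangle}\le e^{\theta^2/(2d)}. \tag{3}$$

Indeed, the odd moments vanish, and the moment of order $2k$ is $(2k-1)!!/(d(d+2)\cdots(d+2k-2))\le(2k-1)!!/d^k$.

### A.1 Learning the SDF from a complementary set

**Proof of Theorem 1.** Let $a$ be the midpoint of a tree edge $xy$. By minimality of the tree, every other data point is at distance at least $\|x-y\|$ from one of the endpoints. It is therefore at distance at least $\|x-y\|/2$ from $a$. Thus $x$ and $y$ are both nearest to $a$.

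Define weights $\pi(x,a)$ on $X\times\bar A$ as follows.

- Each of the $T$ entries assigned to $x$ has $\pi(x,a)=1$.
- For the midpoint $a$ of a tree edge $xy$, let $\pi(x,a)$ be the fraction of the vertices that lie on the side of $y$ when the edge is removed.
- All other weights are zero.

The weights at each $a$ sum to $1$, and those at each $x$ sum to $T+(n-1)/n=N/n$. Hence

$$\mathcal E(f)=\frac1N\sum_{x,a}\pi(x,a)\big[\mathcal L(f(x))+\mathcal L(-f(a))\big].$$

For a pair of positive weight we have $\|a-x\|=\rho(a)$, so

$$\xi(x,a):=f(a)-f(x)+\rho(a)\ge0.$$

The arguments of the two hinge terms add up to at least $2m-\rho(a)$. Consequently

$$\mathcal L(f(x))+\mathcal L(-f(a))\ge\lambda\max(0,2m-\rho(a))-\rho(a)+\xi(x,a).$$

For $f=m-\rho$ this is an equality with $\xi=0$, so $m-\rho$ is a minimizer. For the given $f$ it follows that $\sum\pi\xi\le N\zeta$. Positive weights are at least $1/n$, so the $\xi$ of these pairs sum to at most $nN\zeta$.

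For a tree edge $xy$ with midpoint $a$,

$$f(y)-f(x)=\xi(x,a)-\xi(y,a)\le\xi(x,a).$$

Summing along the tree path from a point where $f=c$ gives $f\le c+\Xi$ on $X$. Here $\Xi$ is the sum of $\xi$ over the pairs that involve a midpoint. This proves the upper bound on $X$.

For $z\in\Omega\setminus X$, choose $a$ by Definition 1, and let $x$ be its assigned data point. Then

$$f(z)\le f(a)+\|z-a\|=f(x)+\xi(x,a)-\Delta_a(z)\le c+nN\zeta-\rho(z)/K,$$

since $\Xi+\xi(x,a)\le nN\zeta$. The lower bound $f\ge c-\rho$ holds on all of $\mathbb R^d$ by the Lipschitz property. ∎

**Proof of Proposition 1.** Let $f$ be a minimizer. By (1), $f$ equals a constant $c$ on $X$, so $f\ge c-\rho$ everywhere. The extension of McShane (1934),

$$\bar f(z)=\min_{p\in X\cup A}\big(f(p)+\|z-p\|\big), \tag{4}$$

is 1-Lipschitz and agrees with $f$ on $X\cup A$. It is therefore a minimizer, and it satisfies (1) with the same $c$. For $z\in\Omega\setminus X$, the point $p$ attaining (4) obeys

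$$c-\Delta_p(z)\le\bar f(z)\le c-\rho(z)/K.$$

So $\Delta_p(z)\ge\rho(z)/K>0$. This forces $p\notin X$, hence $p\in A$. ∎

**Proof of Proposition 2.** If $\rho(x')\le h$, then $f(x')\ge c-h$. Theorem 1 gives $f(z)<c-h-2\epsilon$ for every $z$ in the stated set. ∎

### A.2 The depth formula (Theorem 2)

Fix $x\in X$ and put $w=z-x$, so that $\|w\|>\delta$. Consider the surface

$$\Sigma_x=\{p:\|p-x\|=\|p-z\|+\delta\}.$$

**Two parametrizations.** Expanding squares shows that the ray $x+tu$ meets $\Sigma_x$ exactly when $\langle u,w\rangle>\delta$. It does so once, at

$$t_x(u)=\frac{\|w\|^2-\delta^2}{2(\langle u,w\rangle-\delta)}\ge\frac{\|w\|+\delta}2>\delta.$$

Likewise, the ray $z+sv$ meets $\Sigma_x$ exactly when $\langle v,w\rangle<\delta$. It does so once, at

$$s_x(v)=\frac{\|w\|^2-\delta^2}{2(\delta-\langle v,w\rangle)}.$$

Set $t_x=\infty$ and $s_x=\infty$ for the remaining directions. The same expansions give, for $s,t\ge0$,

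$$t-\|x+tu-z\|>\delta\iff t>t_x(u),\qquad
\|z+sv-x\|>s+\delta\iff s<s_x(v). \tag{5}$$

In particular, $s(v)=\min_xs_x(v)$.

**Change of variables.** The relation

$$x+tu=z+sv,\qquad t=t_x(u),\quad s=s_x(v),\quad t=s+\delta,$$

is a smooth bijection, with smooth inverse, between the two open sets of directions that meet $\Sigma_x$. Differentiate it along any curve. Since $\dot t=\dot s$,

$$t\dot u+\dot t\,u=s\dot v+\dot t\,v.$$

We have $\dot u\perp u$ and $\dot v\perp v$, so comparing squared norms gives $t\|\dot u\|=s\|\dot v\|$. The map $v\mapsto u$ thus scales every tangent vector by $s/(s+\delta)$. Its Jacobian is $(s/(s+\delta))^{d-1}$.

**The event.** We have $\rho(a(x,u))=\min\{\tau(x,u),R\}$. By (5), $\Delta_{a(x,u)}(z)>\delta$ holds exactly when $t_x(u)<R$ and $t_x(u)<\tau(x,u)$.

The second condition says that every other data point is at distance more than $t_x(u)$ from $x+t_x(u)u$. By (5) again, this means $s_x(v)<s_y(v)$ for all $y\ne x$. Hence the term of $x$ on the left of (2) equals

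$$\mathbb E_v\left[\Big(\frac{s_x}{s_x+\delta}\Big)^{d-1};\ s_x+\delta<R,\ \ s_x<s_y\text{ for all }y\ne x\right].$$

**Ties.** A finite tie $s_x(v)=s_y(v)$ gives, after taking reciprocals, an affine equation in $v$. Its linear part is proportional to $\phi(x)-\phi(y)$, where

$$\phi(x)=\frac{x-z}{\|x-z\|^2-\delta^2}.$$

The map $\phi$ is injective on $X$, because $r/(r^2-\delta^2)$ is positive and strictly decreasing for $r>\delta$. Ties therefore have probability zero. Summing over $x$ proves (2). ∎

### A.3 The Euclidean norm (Theorem 3)

**One point.** Put $\kappa=1/K$. Fix $z\in\Omega\setminus X$, and let $r=\rho(z)$ and $\delta=\kappa r$. Let $x_0$ be a nearest data point, and let $E$ be the hemisphere $\langle v,x_0-z\rangle\ge0$. On $E$,

$$s(v)+\delta\le s_{x_0}(v)+\delta\le\frac{r^2+\delta^2}{2\delta}<Kr\le R.$$

Let $M(v)=\max_x\langle v,(x-z)/\|x-z\|\rangle$, which is nonnegative on $E$. Take the $x$ that attains $s(v)$, and put $k=\delta/\|x-z\|\le\kappa$. The formula for $s_x$ gives, on $E$,

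$$\frac\delta{s(v)}\le\frac{2k(M+k)}{1-k^2}\le\frac{2\kappa(M+\kappa)}{1-\kappa^2}.$$

Jensen's inequality and (3) give $\exp(\theta\,\mathbb E[M\mid E])\le2n\,e^{\theta^2/(2d)}$ for $\theta>0$. Optimizing over $\theta$ yields $\mathbb E[M\mid E]\le\sqrt{2\log(2n)/d}$.

Now use $(s/(s+\delta))^{d-1}\ge e^{-d\delta/s}$ in (2), and apply Jensen's inequality once more:

$$\sum_x\mathbb P_u\big[\Delta_{a(x,u)}(z)>\kappa\rho(z)\big]
\ge\frac12\exp\left(-\frac{2d\kappa^2+2\kappa\sqrt{2d\log2n}}{1-\kappa^2}\right)=q.$$

**All points at once.** View Algorithm 1 as $T$ independent rounds, each of which draws one direction for every $x$. Let $F_z$ be the set of outcomes of a round that produce a negative with $\Delta_a(z)\ge\kappa\rho(z)$. By independence within the round,

$$\mathbb P(F_z)\ge1-e^{-q}\ge q/2.$$

For a negative $a$ with $t=\rho(a)$, the condition $\Delta_a(z)\ge\delta$ is equivalent to

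$$\delta\le t\quad\text{and}\quad(\|z\|^2-\delta^2)-2\langle z,a\rangle+2t\delta+\|a\|^2-t^2\le0.$$

These are two affine inequalities in $(z,\delta,\|z\|^2-\delta^2)\in\mathbb R^{d+2}$. In $\mathbb R^j$, any $k\ge j$ closed affine inequalities have at most $(ek/j)^j$ truth patterns. So the growth function of the family $(F_z)$ satisfies

$$\Pi(2T)\le\big(4eTn/(d+2)\big)^{d+2}.$$

We apply the $\varepsilon$-net theorem (Blumer et al., 1989), whose measurability condition holds because the family is semialgebraic. It states that, for $T\ge8/p$, the probability that $T$ independent samples miss some member of probability at least $p$ is at most $2\Pi(2T)2^{-pT/2}$. With $p=q/2$, the failure probability is at most

$$2\big(4eTn/(d+2)\big)^{d+2}\,2^{-qT/4}.$$

This is at most $\beta$ for the stated $T$, when $C$ is large enough. ∎

### A.4 The maximum norm (Theorem 4)

We first split one coordinate.

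**Lemma 1.** *Let $r>0$ and $\delta=r/(8L)$. Let $I$ be a closed interval of length $4r$, and let $\nu$ be a probability measure on $\mathbb R$. There are at most ten pairs $(J_l,H_l)$ such that:*

1. *the $J_l$ are closed intervals of length at most $r/2$ that cover $I$;*
2. *$H_l$ is an open half-line containing the open $\delta$-neighborhood of $J_l$;*
3. $\sum_l\nu(H_l)^{b+4}\le1+1/d$.

*Proof.* Let $\mu$ be a median of $\nu$, and put

$$\alpha_j=\max\big\{\nu((\mu+2j\delta,\infty)),\ \nu((-\infty,\mu-2j\delta))\big\}\le\tfrac12.$$

Some $j\in\{0,\dots,L-1\}$ satisfies $\alpha_j^b\le\alpha_{j+1}+1/d$. Otherwise, induction would give $\alpha_L<2^{-b^L}-1/d\le0$.

For this $j$, take the central interval $[\mu-(2j+1)\delta,\ \mu+(2j+1)\delta]$. Its length is at most $4L\delta=r/2$. Pair it with whichever of $(-\infty,\mu+(2j+2)\delta)$ and $(\mu-(2j+2)\delta,\infty)$ has smaller mass. That mass is at most $1-\alpha_{j+1}$.

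The rest of $I$ consists of at most two intervals, of total length at most $4r$. Cut their closures into at most nine pieces of length at most $r/2$. Pair the pieces on the right with $(\mu+2j\delta,\infty)$, and those on the left with $(-\infty,\mu-2j\delta)$. Since $9\alpha_j^4\le1$,

$$\sum_l\nu(H_l)^{b+4}\le1-\alpha_{j+1}+9\alpha_j^{b+4}\le1-\alpha_{j+1}+\alpha_j^b\le1+\frac1d.\qquad∎$$

**A tree for one scale.** Fix $x^0\in X$ and $r>0$. Let $I_1\times\dots\times I_d$ be the closed cube of radius $2r$ about $x^0$. A node at level $i$ carries pairs $(J_1,H_1),\dots,(J_i,H_i)$, one for each of the first $i$ coordinates. It also carries the set

$$Y=\{x\in X:x_k\in H_k\text{ for all }k\le i\}.$$

The root has level $0$ and $Y=X$. A node is a leaf if $Y=\emptyset$ or $i=d$. Otherwise, apply Lemma 1 to $I_{i+1}$ and the law of $x_{i+1}$ for $x$ uniform in $Y$, and create one child for each pair.

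By property 3, the sum of $|Y|^{b+4}$ over level $i$ is at most $(1+1/d)^in^{b+4}\le e\,n^{b+4}$. Internal nodes have $|Y|\ge1$, so there are at most $e\,d\,n^{b+4}$ of them. There are thus at most $28\,d\,n^{b+4}$ leaves. By property 1, their boxes

$$J_1\times\dots\times J_i\times I_{i+1}\times\dots\times I_d$$

cover the initial cube.

**One negative per leaf.** Suppose first that $Y=\emptyset$. Take an open cube of large radius $R'$ as follows. For $k\le i$, its $k$-th side lies in $H_k$ and shares the endpoint of $H_k$. For $k>i$, its $k$-th side is centered at $x^0_k$.

This cube contains no data point, so its center $a$ has $\rho(a)\ge R'$. For $R'$ large enough, property 2 shows that the cube contains the open $\delta$-neighborhood of the leaf's box. Hence $\Delta_a(z)\ge\delta$ throughout that box.

Otherwise the leaf has level $d$, and every side of its box has length at most $r/2$. Let $a$ be the center of the box. Every $z$ in the box with $\rho(z)\ge r$ satisfies

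$$\Delta_a(z)\ge\rho(z)-2\|z-a\|\ge r/2\ge\delta.$$

Thus every $z$ with nearest point $x^0$ and $r\le\rho(z)\le2r$ has depth at least $\delta\ge\rho(z)/(16L)$ for some negative.

**All scales.** Build the tree for every $x^0\in X$ and every $r=2^jr_{\min}/4$ with $0\le j<\lceil\log_24\Phi\rceil$. This handles $r_{\min}/4\le\rho(z)\le D$.

Finally, add the $2dn$ points $x\pm(r_{\min}/2)e_i$, at each of which $\rho=r_{\min}/2$. Suppose that $0<\|z-x\|=\rho(z)\le r_{\min}/4$. Choose the coordinate and sign of a largest entry of $z-x$ in absolute value. The corresponding negative satisfies $\|z-a\|=r_{\min}/2-\rho(z)$, so $\Delta_a(z)=\rho(z)$.

The total size is at most $28\,d\,n^{b+5}\lceil\log_24\Phi\rceil+2dn$, which is within the stated bound. ∎

### A.5 An arbitrary norm (Theorem 5)

Let $\omega$ be the volume of the unit ball. Put $r_0=r_{\min}/(4d)$ and $\Lambda=\log(16d^2\Phi)$. For each $x\in X$, draw $T$ independent points from the probability density

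$$\frac1{d\,\omega\Lambda\,\|a-x\|^d}\qquad\text{on}\quad r_0/2\le\|a-x\|\le2dD.$$

Keep a draw only if $x$ is a nearest data point to it. The load is at most $T$.

**One point.** Let $r=\rho(z)\in[r_0,D]$, and define

$$G_z=\{a:\Delta_a(z)\ge r/(3d),\ \|a-z\|\le dr\}.$$

On $G_z$ we have $\rho(a)\ge\max\{\|a-z\|,\ r-\|a-z\|\}\ge r/2$, and also $\rho(a)\le(d+1)r\le2dD$. Let $p_x$ be the probability that a draw from $x$ is kept and lies in $G_z$. Polar coordinates about $z$ give

$$\sum_xp_x\ge\frac1{d\,\omega\Lambda}\int_{G_z}\frac{\mathrm da}{\rho(a)^d}
=\frac1\Lambda\,\mathbb E_v\int_0^\infty\mathbf 1_{G_z}(z+sv)\,\frac{s^{d-1}}{\rho(z+sv)^d}\,\mathrm ds.$$

Here $v=U/\|U\|$, with $U$ uniform in the unit ball.

Fix $v$. The function $g(s)=\rho(z+sv)-s$ is continuous and nonincreasing, and $r-2s\le g(s)\le r$. So there is $s_*\in[r/3,dr]$ with $g(s_*)=s_*/d$. For $(1-1/d)s_*\le s\le s_*$, the point $z+sv$ lies in $G_z$ and $\rho(z+sv)\le(1+2/d)s_*$. Therefore

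$$\sum_xp_x\ge\frac{1-(1-1/d)^d}{d\Lambda\,(1+2/d)^d}\ge\frac1{12d\Lambda}.$$

The kept draws miss $G_z$ with probability at most $e^{-T/(12d\Lambda)}$.

**All points with $\rho\ge r_0$.** Put $\eta=r_0/(24d)$. The set $\{r_0\le\rho\le D\}$ lies in a ball of radius $2D$. By volume comparison, it contains an $\eta$-net of size at most $(1+4D/\eta)^d=e^{O(d\Lambda)}$.

For some $T=O(d^2\Lambda^2)$, a union bound gives an outcome in which $G_{z'}$ is hit for every net point $z'$. Given $z$ in the set, take $z'$ within distance $\eta$ and a kept draw $a\in G_{z'}$. Then

$$\Delta_a(z)\ge\frac{\rho(z)-\eta}{3d}-\eta\ge\frac{\rho(z)}{4d}.$$

**Points with $0<\rho<r_0$.** Let $x$ be nearest to $z$, and put $z_1=x+r_0(z-x)/\rho(z)$. Then $\rho(z_1)=r_0$. The negative $a$ just found for $z_1$ satisfies

$$\|a-x\|\le(d+1)(r_0+\eta)\le2dr_0=r_{\min}/2.$$

So $x$ is nearest to $a$, and $\Delta_a(x)=0$. Since $\Delta_a$ is concave,

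$$\Delta_a(z)\ge\frac{\rho(z)}{r_0}\,\Delta_a(z_1)\ge\frac{\rho(z)}{4d}.\qquad∎$$

### A.6 Lower bounds

**Proof of Theorem 6(a).** We localize the classical cap-covering bound for polytopes that approximate a ball (see Ball, 1997). Let $A$ be $K$-complementary. Fix $x\in X$ and a unit vector $v$.

For small $r>0$ we have $\rho(x+rv)=r$. Since $A$ is finite, a single $a\in A$ satisfies

$$\rho(a)-\|a-x-rv\|\ge r/K$$

along a sequence $r\to0$. In particular $a\ne x$. Passing to the limit shows that $\rho(a)=\|a-x\|$. Dividing by $r$ and passing to the limit again gives

$$\big\langle v,\ (a-x)/\|a-x\|\big\rangle\ge1/K.$$

So the negatives having $x$ as a nearest point define caps that cover the sphere. By (3) and Markov's inequality, each cap has measure at most $e^{-d/(2K^2)}$.

There are also at least $d+1$ caps. Given $d$ vectors, some unit vector is orthogonal to the first $d-1$ and has nonpositive inner product with the last.

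If $X$ lies on a line, each negative has at most two nearest data points. Summing over $x$ gives the second bound. ∎

**Proof of Theorem 6(b).** Take $d$ large enough that $L'\ge2$. Let $\nu$ be the law on $\{0,\dots,L'\}$ whose tails $g_k=\nu([k,\infty))$ are

$$g_0=1,\qquad g_k=2^{-(2b)^k}\ \ (1\le k\le L'),\qquad g_k=0\ \ (k>L').$$

For a nonempty integer interval $J$, let $J^+$ be its closed $1$-neighborhood in $\{0,\dots,L'\}$. We claim that

$$\nu(J)\le\nu(J^+)^b. \tag{6}$$

- If $J=[0,j]$, then $bg_{j+2}\le g_{j+1}$, so $\nu(J^+)^b=(1-g_{j+2})^b\ge1-g_{j+1}=\nu(J)$.
- If $J$ starts at $i\ge1$, then $\nu(J)\le g_i\le(g_{i-1}/2)^b\le(g_{i-1}-g_i)^b\le\nu(J^+)^b$.

Let $P=\nu^{\otimes d}$, and let $X$ be the set of values of $d^3$ independent samples from $P$. There are at most $(L'+1)^{2d}$ products of nonempty integer intervals. So $X$ meets every such box of mass at least $1/d$, except with probability at most $(L'+1)^{2d}e^{-d^2}=o(1)$.

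We also have $\nu(0)\ge1/2$ and $\nu(L')\ge d^{-1/2}$. An independent $z\sim P$ therefore has $\rho(z)<L'$ with probability at most $d^3e^{-\sqrt d/2}=o(1)$.

For large $d$ we can thus fix $X$ that meets all these boxes and satisfies $P[\rho(z)=L']\ge1/2$. It meets both $\{x_1=0\}$ and $\{x_1=L'\}$, so $D\ge L'$ and the whole grid lies in $\Omega$.

For a negative $a$, the grid points with $\Delta_a>1$ form a box $W$, possibly empty. Its $1$-neighborhood $W^+$ in the grid lies in the open ball of radius $\rho(a)$ about $a$. Thus $W^+$ misses $X$, and $P(W^+)<1/d$. Multiplying (6) over the coordinates gives $P(W)\le d^{-b}$.

If $K<L'$, every grid point with $\rho(z)=L'$ must belong to one of these boxes $W$. At least $d^b/2$ negatives are needed. ∎

**Proof of Proposition 3.** Let $\sigma$ be uniform in $\{-1,1\}^d$. For each $p\in X\cup A$ we have $\|p-x\|^2\le d$, so Hoeffding's inequality gives

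$$\mathbb P[\langle\sigma,p-x\rangle>\gamma d/4]\le e^{-\gamma^2d/32}.$$

Some $\sigma$ avoids all these events. The point $z=x+\gamma\sigma$ lies in the cube, and for every $p\in X\cup A$,

$$\|p-z\|^2-\|p-x\|^2=\gamma^2d-2\gamma\langle\sigma,p-x\rangle\ge\gamma^2d/2.$$

Hence $\rho(z)\ge\gamma\sqrt{d/2}$. Both distances on the left are at most $\sqrt d$, so $\|p-z\|-\|p-x\|\ge\gamma^2\sqrt d/4$.

Take $\bar f$ from (4). Since $f(p)\ge f(x)-\|p-x\|$ for every $p$, we obtain $\bar f(z)\ge\bar f(x)+\gamma^2\sqrt d/4$. ∎
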